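# A Short Proof of the Linder–Lugosi Theorem on Zero-Delay Lossy Coding of Individual Sequences

Claude

*Autonomous unpublished manuscript*

**Abstract**

Linder and Lugosi showed that a zero-delay code with common randomization can reproduce every bounded sequence almost as well, in mean squared error, as the best scalar quantizer of the same rate chosen in hindsight. Their bound on the expected distortion redundancy is $O(n^{-1/5}\log n)$. We give a short, self-contained proof of this theorem. The encoder designs quantizers for the past data with a penalty proportional to the sum of the codepoints, and the analysis reduces to one inequality whose terms telescope. No exponential weighting, concentration inequality, or doubling argument is needed for this bound. For sequences in $[0,1]$ and rate $\log M$ with $M\ge2$, a single code in the original model has expected redundancy at most $42Mn^{-1/4}\log n$ for all $n\ge2$.

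**Index Terms:** Zero-delay source coding, scalar quantization, individual sequences, perturbed leader, submodularity.

## 1 Introduction

A lossy source code has zero delay if each source symbol is encoded and reproduced before the next one arrives. For a memoryless source with a known distribution, the best fixed-rate code of this kind is a scalar quantizer (see Gaarder and Slepian [1]). For a sequence about which nothing is assumed except boundedness, the natural benchmark is therefore the best scalar quantizer for that sequence. The excess of a code's average distortion over this benchmark is its distortion redundancy.

Linder and Lugosi [2] proved that the expected redundancy under squared error can be made $O(n^{-1/5}\log n)$, uniformly over all sequences in $[0,1]$. Their encoder periodically describes the past to the decoder, and both sides then run an approximate version of exponential weighting over a finite set of quantizers. Weissman and Merhav [3] let the encoder alone draw the quantizer and announce it at the start of each block. This removes the common randomization and gives the rate $n^{-1/3}\log n$. György, Linder, and Lugosi gave an efficient implementation [4] and a perturbed-leader scheme with rate $n^{-1/4}\log n$ [5]. György and Neu [6] reached $n^{-1/2}$ up to a logarithmic factor.

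The simplest earlier proof that we know is that of [3]. To yield the theorem of [2], it needs a finite approximating class of quantizers, the regret bound for exponential weighting, parameters tuned to the sequence length, and a device such as doubling to remove the dependence on that length.

In Section 2 we replace these steps by one deterministic inequality. We add to the past distortion of a codebook the penalty $v\times(\text{sum of its codepoints})$ and minimize. The distortion of the minimizer on the next block is at most a first difference of the minimum value in time, minus a second difference in $v$. The former telescopes over the blocks, and the latter over equally spaced values of $v$. The code needs no knowledge of the sequence length and, as in [2], works for every joint distribution of the randomizing variables. Section 3 shows that the same argument recovers the expected redundancy rate of [3] when the encoder may reuse a private random number.

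Several ingredients are borrowed. Sending side information at the start of a block comes from [2], and sending quantizers rather than data from [3]. Perturbed minimization and the telescoping in time are due to Hannan [7] and Kalai and Vempala [8]. The closest analyses are those of Agarwal, Gonen, and Hazan [9] and Suggala and Netrapalli [10]. They treat nonconvex Lipschitz losses with an independent linear perturbation of each coordinate, and offset a new loss by shifting the perturbation. Here one scalar serves for all codepoints because distortion is submodular in the ordered codebook. This is a form of the Monge property used in quantizer design by Wu [11], and we exploit it by the lattice exchange of Topkis [12]. Hazan and Kale [13] studied online minimization of submodular set functions. Our contribution is the short argument through inequality (5) below; the rates in [3] and [6] are faster than that of Theorem 1.

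## 2 Problem Formulation and Results

We use the model of [2]. Let $M\ge2$ be an integer, and let $\log$ denote the base 2 logarithm. The encoder and the decoder share random variables $U_1,U_2,\dots$, each uniform on $[0,1]$, with an arbitrary joint distribution. A randomized zero-delay sequential code of rate $R=\log M$ consists of maps

$$f_i:[0,1]^i\times[0,1]\to\{1,\dots,M\},\qquad g_i:\{1,\dots,M\}^i\times[0,1]\to[0,1].$$

Given source symbols $x^i=(x_1,\dots,x_i)\in[0,1]^i$, the channel symbol at time $i$ is $y_i=f_i(x^i,U_i)$ and the reproduction is $\widehat x_i=g_i(y^i,U_i)$. Put

$$D_n(x^n)=\frac1n\sum_{i=1}^n(x_i-\widehat x_i)^2,\qquad \overline D_n(x^n)=E\,D_n(x^n).$$

For a codebook $c\in[0,1]^M$, write $d(x,c)=\min_j(x-c_j)^2$, and let

$$\mathcal C=\{c\in[0,1]^M: c_1\le\dots\le c_M\}.$$

An optimal $M$-level scalar quantizer may be taken to have codepoints in $[0,1]$ and to use the nearest neighbor rule. Its distortion on $x^n$ is thus

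$$D_n^*(x^n)=\min_{c\in\mathcal C}\frac1n\sum_{i=1}^n d(x_i,c).$$

**Theorem 1** *For every $M\ge2$ there is a randomized zero-delay sequential code $\{f_i,g_i\}_{i=1}^\infty$ of rate $\log M$ such that, for all $n\ge2$ and $x^n\in[0,1]^n$,*

$$\overline D_n(x^n)-D_n^*(x^n)\le 42M\,n^{-1/4}\log n. \tag{1}$$

*In particular, the left side is at most $Cn^{-1/5}\log n$ with $C=42M$, and*

$$\limsup_{n\to\infty}\ \sup_{x^n\in[0,1]^n}\left(\overline D_n(x^n)-D_n^*(x^n)\right)\le0.$$

The conditions $n\ge2$ and $M\ge2$ are implicit in [2]. For $n=1$ the bound would require exact reproduction of every real input. For $M=1$ the decoder learns nothing, so either the all-zero or the all-one sequence has redundancy at least $1/4$.

The proof rests on a deterministic statement about penalized codebooks. Cut $x^n$ into $K$ consecutive blocks. Let $\ell_k(c)$ be the sum of $d(x_i,c)$ over the $k$th block, and let $L_k=\ell_1+\dots+\ell_k$, with $L_0=0$. Write $s(c)=c_1+\dots+c_M$, and for real $v$ define

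$$V_k(v)=\min_{c\in\mathcal C}\,\{L_k(c)+v\,s(c)\}.$$

The minimum is attained by compactness. Let $q_k(v)$ be the lexicographically first minimizer. It depends only on the first $k$ blocks.

**Proposition 1** *Let $B_1\le\dots\le B_K$ and $m_1\le\dots\le m_K$ be positive integers, and suppose that block $k$ has length at most $B_k$. Then*

$$\sum_{k=1}^K\frac1{m_k}\sum_{r=1}^{m_k}\ell_k\big(q_{k-1}(2B_kr)\big)\le nD_n^*(x^n)+2MB_Km_K+2M\sum_{k=1}^K\frac{B_k}{m_k}. \tag{2}$$

We use two elementary properties of $d$, verified in the Appendix. With $\vee$ and $\wedge$ denoting coordinatewise maximum and minimum, for every $x\in[0,1]$,

$$d(x,a)\le d(x,b)+2\max_j|a_j-b_j|\qquad (a,b\in[0,1]^M), \tag{3}$$

$$d(x,a\vee b)+d(x,a\wedge b)\le d(x,a)+d(x,b)\qquad (a,b\in\mathcal C). \tag{4}$$

**Proof of Theorem 1**

*Construction of the code.* Let block $k$ have length $B_k=k$, and put $m_k=\lceil\sqrt k\,\rceil$. At the start of block $k$, the encoder computes the codebooks $q_{k-1}(2kr)$, $r=1,\dots,m_k$, and rounds every codepoint to a nearest element of $\{1/k,2/k,\dots,1\}$. It sends the result as a header of $Mm_k\lceil\log k\rceil$ bits, one per channel use, while the decoder outputs $0$. A header that does not fit is cut off at the end of the block.

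At each remaining time $i$ in the block, both sides select the rounded codebook with index $\lceil m_kU_i\rceil$ (index $1$ if $U_i=0$). The encoder sends the index of a codepoint nearest to $x_i$, and the decoder outputs that codepoint.

*Analysis of distortion.* Let time $n$ lie in block $K$, and truncate that block at $n$. Each header symbol costs at most $1$. By (3), rounding costs at most $2/k$ per symbol of block $k$. The expected total distortion in block $k$ is therefore at most

$$Mm_k\lceil\log k\rceil+2+\frac1{m_k}\sum_{r=1}^{m_k}\ell_k\big(q_{k-1}(2kr)\big).$$

Sum over $k$ and apply (2). Since $k/m_k\le m_k\le m_K$ and $2\le M$,

$$n\big(\overline D_n(x^n)-D_n^*(x^n)\big)\le MKm_K\big(5+\lceil\log K\rceil\big).$$

From $n\ge1+K(K-1)/2$ we get $K\le2\sqrt n$, so $Km_K\le2K^{3/2}\le6n^{3/4}$. Also $5+\lceil\log K\rceil\le7\log n$, because $K\le n$ and $n\ge2$. This proves (1). □

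**Proof of Proposition 1** Fix $k$ and $v$, and put $h=2B_k$, $a=q_{k-1}(v)$, and $b=q_k(v)$. The codebooks $a\vee b$ and $a\wedge b$ belong to $\mathcal C$, and

$$s(a\vee b)+s(a\wedge b)=s(a)+s(b),\qquad s(a\vee b)-s(a\wedge b)=\|a-b\|_1.$$

Use $a\vee b$ as a candidate for $V_{k-1}(v-h)$ and $a\wedge b$ as a candidate for $V_{k-1}(v+h)$. Applying first (4) and then (3), we get

$$\begin{aligned}
V_{k-1}(v-h)+V_{k-1}(v+h)
&\le L_{k-1}(a)+v\,s(a)+L_{k-1}(b)+v\,s(b)-h\|a-b\|_1\\
&=V_{k-1}(v)+V_k(v)-\ell_k(b)-h\|a-b\|_1\\
&\le V_{k-1}(v)+V_k(v)-\ell_k(a).
\end{aligned}$$

Equivalently,

$$\ell_k\big(q_{k-1}(v)\big)\le\big[V_k(v)-V_{k-1}(v)\big]+\big[2V_{k-1}(v)-V_{k-1}(v-h)-V_{k-1}(v+h)\big]. \tag{5}$$

We average (5) over $v=h,2h,\dots,m_kh$ and sum over $k$. Since $0\le s\le M$, every $V_k$ is nondecreasing and $M$-Lipschitz.

The second bracket telescopes in $v$. Its average is

$$\frac{\big[V_{k-1}(h)-V_{k-1}(0)\big]-\big[V_{k-1}(m_kh+h)-V_{k-1}(m_kh)\big]}{m_k}\le\frac{Mh}{m_k}=\frac{2MB_k}{m_k}.$$

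The first bracket telescopes in $k$. Its average is its expectation at $v_k=2B_k\lceil m_kU\rceil$, where $U$ is a single uniform variable on $(0,1]$. With $v_0=0$ we have $v_{k-1}\le v_k$ and $V_0(v_0)=0$, so for every value of $U$,

$$\begin{aligned}
\sum_{k=1}^K\big[V_k(v_k)-V_{k-1}(v_k)\big]&\le\sum_{k=1}^K\big[V_k(v_k)-V_{k-1}(v_{k-1})\big]\\
&=V_K(v_K)\le V_K(0)+2MB_Km_K.
\end{aligned}$$

As $V_K(0)=nD_n^*(x^n)$, the two estimates give (2). □

## 3 Remarks on Common Randomization

Theorem 1 uses only the marginal distribution of each $U_i$. Independence gives an almost sure statement, by the same reasoning as in [2, Section 3].

**Corollary 1** *If $M\ge2$ and the $U_i$ are independent, then for every fixed sequence in $[0,1]$ the code of Theorem 1 satisfies*

$$\limsup_{n\to\infty}\frac{D_n(x^n)-D_n^*(x^n)}{n^{-1/4}\log n}\le42M\qquad\text{almost surely.}$$

**Proof.** The headers are not random, so the errors $(x_i-\widehat x_i)^2$ are independent. By Hoeffding's inequality [14], an average of $n$ independent $[0,1]$-valued variables exceeds its mean by more than $t$ with probability at most $e^{-2nt^2}$. Take $t=n^{-1/4}$ and apply the Borel–Cantelli lemma and (1). □

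At the other extreme, suppose that the encoder uses the same random number at all times. Then only one codebook is needed in each block. As in Weissman and Merhav [3], the encoder can announce just that one, and their rate follows.

**Corollary 2** *Let $M\ge2$. If the encoder has a single uniform random variable $U$, available at all times, and the decoder has none, then there is a zero-delay code of rate $\log M$ such that, for all $n\ge2$ and $x^n\in[0,1]^n$,*

$$\overline D_n(x^n)-D_n^*(x^n)\le39M\,n^{-1/3}\log n.$$

**Proof.** Take $B_k=m_k=\lceil\sqrt k\,\rceil$, with block $k$ of length $B_k$. In that block, send and use only the codebook $q_{k-1}(2B_k\lceil m_kU\rceil)$, rounded as before. The header costs at most $M\lceil\log k\rceil$, and rounding costs at most $2B_k/k\le2$. If time $n$ lies in block $K$, then $B_Km_K\le4K$, and (2) gives

$$n\big(\overline D_n(x^n)-D_n^*(x^n)\big)\le MK\big(11+\lceil\log K\rceil\big)\le13MK\log n.$$

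Finally, $n\ge\sum_{k<K}\sqrt k\ge\frac23(K-1)^{3/2}$, so $K\le3n^{2/3}$. □

## Appendix

**Proof of (3).** If $b_l$ is a codepoint of $b$ nearest to $x$, then

$$d(x,a)-d(x,b)\le(x-a_l)^2-(x-b_l)^2\le2|a_l-b_l|.\qquad\square$$

**Proof of (4).** The pair $a\vee b$, $a\wedge b$ contains the same codepoints as the pair $a$, $b$. Hence the smaller term on the left of (4) equals the smaller term on the right.

To compare the larger terms, let $a_j$ and $b_l$ be codepoints of $a$ and $b$ nearest to $x$. By symmetry assume $j\le l$. Since the codebooks are ordered,

$$a_j\le(a\vee b)_j\le\max(a_j,b_l),\qquad \min(a_j,b_l)\le(a\wedge b)_l\le b_l.$$

Thus each of $a\vee b$ and $a\wedge b$ has a codepoint between $a_j$ and $b_l$. Both terms on the left are therefore at most $\max\{(x-a_j)^2,(x-b_l)^2\}$, which is the larger term on the right. □
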